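\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\bc}{\bm c}
\newcommand{\bs}{\bm s}
\newcommand{\bz}{\bm z}
\newcommand{\bx}{\bm x}
\newcommand{\bw}{\bm w}
\newcommand{\ff}{\bm f}
\newcommand{\sg}{\bm\sigma}
\newcommand{\tr}{\operatorname{tr}}

\title{A Solvability Criterion for Inverse Singular Value Problems\\ with Gaussian Basis Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Local convergence theorems for the inverse singular value problem (ISVP) take the existence of a solution as a hypothesis. We study existence for the real problem with $n$ prescribed singular values, exactly $n$ parameters and Gaussian $m\times n$ basis matrices. We assume that $n$ is large, and that $m$ and the reciprocal gaps of the normalized target are at most exponential in $n$. To each target we attach an index $\Lambda$. If $\Lambda$ is below a small constant, a solution exists only with exponentially small probability. If $\Lambda$ is above a large constant, and the target exceeds the constant term in scale by a factor of at least $n^{1/4}$, a solution exists with probability $1-O(1/n)$. In that case we determine the number of solutions up to a factor $e^{O(n)}$. For a target taken from an independent Gaussian matrix of such a scale, this number is $\sqrt{n!}\,e^{O(n)}$, and the Jacobian matrix is nonsingular at every solution.
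\end{abstract}

\section{Introduction}
\noindent Many design and identification tasks ask for a matrix of a given form whose singular values are known in advance; see \cite{CG} for a survey. Let $m\ge n$, let $A_0,\dots,A_n\in\R^{m\times n}$, and put
\begin{equation}\label{A}
A(\bc):=A_0+\sum_{j=1}^nc_jA_j,\qquad \bc\in\R^n .
\end{equation}
Write $\sg(X)\in\R^n$ for the vector of singular values of $X$ in decreasing order. The following problem is due to Chu \cite{Chu}.

\begin{problem}[\textbf{ISVP}]
Given $\sg^*=(\sigma_1^*,\dots,\sigma_n^*)^T$, find $\bc^*\in\R^n$ with
\begin{equation}\label{isvp}
\ff(\bc^*)=0,\qquad\text{where }\ \ff(\bc):=\sg(A(\bc))-\sg^* .
\end{equation}
\end{problem}

Wherever $A(\bc)$ has distinct positive singular values, $\ff$ is smooth and
\begin{equation}\label{jac}
[\ff'(\bc)]_{ij}=\bm u_i^TA_j\bm v_i ,
\end{equation}
where $\bm u_i$ and $\bm v_i$ are the left and right singular vectors of $A(\bc)$. Fast iterations based on \eqref{jac} include the Newton-type method of \cite{Chu}, the Ulm-like method of Vong, Bai and Jin \cite{VBJ}, and the cubically convergent Cayley-free algorithm of Fan, Shen, Luo and Lou \cite{FSLL}. Each is analysed near a solution with nonsingular Jacobian matrix, whose existence is assumed. The global algorithm of Yu, Wang, Shen and Li \cite{YWSL} is proved to reach a solution under a nonsingularity assumption at an accumulation point, so it does not decide existence either. In the experiments of \cite{FSLL} the matrices $A_j$ are random, and solvability is secured by choosing $\bc^*$ first and computing $\sg^*$ from it. This raises two questions. Which targets can be attained when they are chosen without knowledge of the $A_j$? How many solutions are there?

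Work on solvability has mostly concerned the corresponding eigenvalue problem. Over the complex field, algebraic geometry gives general existence theorems \cite{Fr,HRW}. Over the real field, there are sufficient conditions in the form of inequalities on the data (see, e.g., \cite{Zh}) and theorems for special families such as Toeplitz matrices \cite{La}. Shapiro \cite{Sh} and Sun and Ye \cite{SY} studied when multiplicities make a problem unsolvable for almost all data. For a random affine space through a prescribed symmetric matrix with simple eigenvalues, Candogan, Soh and Chandrasekaran \cite[Proposition 3]{CSC} obtained uniqueness when the dimension is below about $\log n$. The results closest in spirit to ours concern independent Gaussian polynomials. Shub and Smale \cite{SS} computed the expected number of real zeros, and Wschebor \cite{Ws} and Subag \cite{Su} proved concentration by the second moment method. These results do not apply to \eqref{isvp}, whose equations are neither Gaussian nor independent. We know of no earlier result which shows that a random ISVP with $n$ parameters and an independent target is solvable with probability bounded away from zero.

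Our aim is to answer both questions for Gaussian basis matrices and large $n$. We assume that $m$ and the reciprocal gaps of the normalized target are at most exponential in $n$. We define an index $\Lambda$ of the target and prove in Theorem \ref{main} that, for a constant $K$,
\[
\Lambda\le\frac1{2K}\ \Longrightarrow\ \Pp(\text{solvable})\le2^{1-n},
\qquad\qquad
\Lambda\ge K\ \Longrightarrow\ \Pp(\text{solvable})\ge1-\frac Kn .
\]
The second implication requires the scale of the target to be at least $n^{1/4}$ times that of $A_0$; this is automatic when $A_0=0$. The theorem also counts the solutions up to a factor $e^{O(n)}$. A typical Gaussian spectrum has $\Lambda$ of order at least $n^{1/4}$, far above the undecided window, and under the same scale condition it is attained $\sqrt{n!}\,e^{O(n)}$ times. Up to the exponential factor, this is the square root of the B\'ezout number $2^nn!$ of the equations for $\tr (A(\bc)^TA(\bc))^k$, $1\le k\le n$. Our proofs use the Gaussian law throughout, and they do not give an efficient way to find a solution.

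The existence proof applies the second moment method to approximate solutions and then corrects them by a Newton-type iteration. We expand the second moment in Hermite polynomials, as in the low-degree method \cite{KWB}, and we use Wang's Harnack inequality \cite{Wa}. The main new estimate is Lemma \ref{small}. The nonexistence proof uses the rotation argument of Maurey and Pisier \cite{Pi}.

Section \ref{s2} describes the model and defines the index. Section \ref{s3} proves the criterion, and Section \ref{s4} applies it to random test problems.

\section{The Proposed Criterion}\label{s2}
\noindent We first fix the notation. The Euclidean and spectral norms are written $\|\cdot\|$. The Frobenius norm and inner product of matrices and tensors are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The volume of the unit ball of $\R^n$ is $\omega_n$; it satisfies $1\le\omega_nn^{n/2}\le5^n$. A matrix is \emph{standard Gaussian} if its entries are independent $N(0,1)$ variables. The letters $G$ and $G'$ denote independent standard Gaussian $m\times n$ matrices. Put
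\[
N:=mn,\qquad \tau:=\|\sg^*\|/\sqrt N,\qquad \bs:=\sg^*/\tau,\qquad s_{n+1}:=0,
\]
so that $\|\bs\|^2=N=\E\|G\|_F^2$. The solution set of \eqref{isvp} is $\mathcal S$, and $|\mathcal S|$ is its cardinality.

Fix $L\ge2$. We shall use the following assumptions.
\begin{itemize}
\item[(A1)] $n\le m\le L^n$ and $A_0=\alpha G_0$, where $\alpha\ge0$ and $G_0,A_1,\dots,A_n$ are independent standard Gaussian matrices.
\item[(A2)] The target is deterministic, and $s_i-s_{i+1}\ge L^{-n}$ for $1\le i\le n$.
\item[(A3)] $\tau\ge\alpha n^{1/4}$.
\end{itemize}
The letter $C$ denotes a positive constant which depends only on $L$ and may change from line to line. We always take $n$ sufficiently large in terms of $L$.

The vector $\sg(G)$ has the density (see \cite[Section 3.2]{Mu})
\begin{equation}\label{p}
p(\sg)=\frac{\pi^{n/2}2^{n-N/2}}{\prod_{k=1}^n\Gamma(\frac k2)\Gamma(\frac{m-n+k}2)}\;
e^{-\|\sg\|^2/2}\prod_{i}\sigma_i^{m-n}\prod_{i<j}(\sigma_i^2-\sigma_j^2)
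\end{equation}
on $\mathcal W:=\{\sigma_1>\dots>\sigma_n>0\}$, and $p=0$ elsewhere. The polynomial in \eqref{p} is a product of $N-n$ linear forms of the types $\sigma_i$ and $\sigma_i\pm\sigma_j$. In particular, $p$ is log-concave. Define
\[
d(X):=\|\sg(X)-\bs\|,\qquad T(r):=\Pp\big(d(G)\le r\big).
\]
By Mirsky's inequality, $\sg(\cdot)$ and $d$ are $1$-Lipschitz for the Frobenius norm. The function $T$ is continuous and strictly increasing, so there is a unique $D>0$ with $T(D)=\frac12$.

To motivate the index, note that a relative change of size $r/\sqrt n$ in $\bc$ typically moves $\sg(A(\bc))/\tau$ by about $r$, to first order. At accuracy $r$ the family \eqref{A} therefore offers roughly $(\sqrt n/r)^n$ trials, each of which succeeds with probability $T(r)$. There should be enough trials at every accuracy.

\begin{definition}
The \emph{solvability index} of the target $\sg^*$ is
\[
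\Lambda:=\inf_{0<r\le D}\frac{\sqrt n}{r}\,\big(2T(r)\big)^{1/n}.
\]
\end{definition}

The index depends only on $m$, $n$ and $\bs$; simple bounds for it are given in Lemma \ref{bounds}. The definition yields
\begin{equation}\label{Lam}
D\le\frac{\sqrt n}\Lambda\qquad\text{and}\qquad T(r)\ge\frac12\min\Big\{1,\frac{\Lambda r}{\sqrt n}\Big\}^n\quad\text{for all }r>0 .
\end{equation}

\section{Solvability Analysis}\label{s3}
\noindent Assumptions (A1) and (A2) are in force in this section. We set
\[
r_*:=L^{-3n},\qquad \varepsilon:=L^{-4n},\qquad \rho:=2n^2\varepsilon .
\]
The first lemma collects known facts. See \cite{Le} for (i), \cite{DS,SST} for (ii) and \cite{Ja} for (iii). Here $\Phi$ is the standard normal distribution function.

\begin{lemma}\label{known}
Let $Y$ be a standard Gaussian $M\times l$ matrix with $M\ge l$, and let $t>0$.
\begin{itemize}
\item[\rm(i)] If $h$ is $1$-Lipschitz, then $\Pp(h(Y)\ge\E h(Y)+t)\le e^{-t^2/2}$, and for every $r$,
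\[
\Phi^{-1}\big(\Pp(h(Y)\le r+t)\big)\ge\Phi^{-1}\big(\Pp(h(Y)\le r)\big)+t .
\]
\item[\rm(ii)] $\sqrt M-\sqrt l\le\E\sigma_l(Y)\le\E\sigma_1(Y)\le\sqrt M+\sqrt l$. If $M=l$, then $\Pp(\|Y^{-1}\|\ge t)\le3\sqrt l/t$.
\item[\rm(iii)] If $h$ is a polynomial of degree at most $k$, then
\[
\E\|\nabla h(Y)\|_F^2\le k\,\E h(Y)^2\qquad\text{and}\qquad\big(\E h(Y)^4\big)^{1/2}\le3^k\,\E h(Y)^2 .
\]
\end{itemize}
\end{lemma}

For $\bx=(x_0,\dots,x_n)^T\in\R^{n+1}$ put $\mathcal A\bx:=x_0G_0+\sum_{j\ge1}x_jA_j$. Let $\mathcal E$ be the event that
\begin{equation}\label{event}
\tfrac12\sqrt N\|\bx\|\le\|\mathcal A\bx\|_F\le2\sqrt N\|\bx\|\qquad\text{for all }\bx\in\R^{n+1}.
\end{equation}
Since $\mathcal A$ is a standard Gaussian $N\times(n+1)$ matrix and $N\ge n^2$, Lemma \ref{known} gives $\Pp(\mathcal E)\ge1-e^{-n}$.

\begin{lemma}\label{dens}
The following assertions hold.
\begin{itemize}
\item[\rm(i)] $\sup p\le C^n\sqrt{n!}$ with an absolute constant $C$. Hence $T(r)\le(Cr)^n$ and $D\ge1/C$.
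\item[\rm(ii)] If $0<r\le r_*$, then $\frac12p(\bs)\omega_nr^n\le T(r)\le2p(\bs)\omega_nr^n$.
\item[\rm(iii)] If $\lambda>0$ and $0<r\le\sqrt n$, then $\Pp(d(\lambda G)\le r)\le e^{2r^2}T(r)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $m>n$. At the maximum of $p$, the numbers $x_i=\sigma_i^2$ satisfy $2\sum_{j\ne i}(x_i-x_j)^{-1}=1-(m-n)/x_i$. By Stieltjes' argument they are the zeros of the Laguerre polynomial of degree $n$ and parameter $m-n-1$. With $l_k:=k+m-n-1$, one has \cite[Sections 6.7 and 6.71]{Sz}
\[
\sum_ix_i=N-n,\qquad\prod_ix_i=\prod_kl_k,\qquad\prod_{i<j}(x_i-x_j)^2=\prod_kk^kl_k^{k-1}.
\]
As $\sum_k(k+l_k)=N$, substitution in \eqref{p} gives
\[
\sup p=\prod_{k=1}^n2\sqrt{\pi e}\;\frac{(k/2e)^{k/2}}{\Gamma(k/2)}\cdot\frac{(l_k/2e)^{l_k/2}}{\Gamma((l_k+1)/2)} .
\]
By Stirling's formula, the $k$th factor is at most $C\sqrt k$. The computation is valid for real $m>n$, and the case $m=n$ follows by letting $m\downarrow n$.

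(ii) Each linear form in \eqref{p} is at least $L^{-n}$ at $\bs$, and it changes by at most $2r$ on the ball of radius $r$ about $\bs$. On this ball, therefore, $|\log p-\log p(\bs)|\le4rL^nN+2r\sqrt N\le6nL^{-n}\le\log2$.

(iii) Let $d(X)\le r$ and $x:=\|X\|_F/\sqrt N$. Then $|x-1|\le r/\sqrt N\le\frac12$. The ratio of the densities of $\lambda G$ and $G$ at $X$ is $\lambda^{-N}\exp\big(Nx^2(1-\lambda^{-2})/2\big)$. It is largest for $\lambda=x$, where its logarithm equals $\frac N2(x^2-1-2\log x)\le\frac32N(x-1)^2\le2r^2$.
\end{proof}

We next estimate the probability that two correlated Gaussian matrices are both close to the target. Define
\[
F(X):=\frac{\mathbf 1\{d(X)\le\varepsilon\}}{T(\varepsilon)},\qquad
\chi(q):=\E\,F(G)F\big(qG+\sqrt{1-q^2}\,G'\big),\quad|q|\le1 .
\]
The function $F$ is even and $\E F(G)=1$. Its Hermite expansion therefore gives
\begin{equation}\label{series}
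\chi(q)=1+\sum_{k\ge1}a_kq^{2k}\le\chi(1)=\frac1{T(\varepsilon)},
\end{equation}
where $a_k$ is the squared $L^2$ norm of the Hermite component of $F$ of degree $2k$.

For $r\ge\varepsilon$ we use the following coupling. Draw $\sg$ and $\sg'$ from the law of $\sg(G)$, conditioned on $d(G)\le\varepsilon$ and on $d(G)\le r$, respectively. Take independent Haar distributed orthogonal matrices $U$ and $V$, and put
\begin{equation}\label{couple}
X:=U\operatorname{diag}(\sg)V^T,\qquad X':=U\operatorname{diag}(\sg')V^T .
\end{equation}
Relative to the law of $G$, the matrix $X$ has density $F$, and $X'$ has density at most $1/T(r)$. Moreover, $\|X-X'\|_F\le2r$.

\begin{lemma}\label{harn}
If $|q|<1$ and $r\ge\varepsilon$, then $\chi(q)\le\exp\big(4r^2/(1-|q|)\big)/T(r)$.
\end{lemma}
\begin{proof}
We may assume that $q\ge0$. Let $\mathcal Ph(Y):=\E h(\sqrt q\,Y+\sqrt{1-q}\,G)$. This operator is self-adjoint and preserves the mean for the Gaussian measure. Taking $h:=\mathcal PF$, we have $\chi(q)=\E h(G)^2=\E\,\mathcal Ph(X)$. A shift of the Gaussian mean and the Cauchy--Schwarz inequality give the Harnack inequality
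\[
\big(\mathcal Ph(X)\big)^2\le\mathcal P(h^2)(X')\,\exp\big(q\|X-X'\|_F^2/(1-q)\big).
\]
Taking expectations, we obtain $\chi(q)^2\le e^{4r^2/(1-q)}\chi(q)/T(r)$.
\end{proof}

Lemma \ref{harn} is too weak for $|q|$ of order $n^{-1/2}$, which is the typical correlation. The improvement comes from the fact that an invariant polynomial of degree $2k$ in $X$ has degree only $k$ in $X^TX$. To keep $X^TX$ away from singular matrices, we append Gaussian rows to $X$.

\begin{lemma}\label{small}
There are absolute constants $q_0\in(0,1)$ and $C$ such that, if $D\le\sqrt n$, then
\[
\chi(q)\le1+Cq^2\exp(Cq^2D^2)\qquad\text{for }|q|\le q_0 .
\]
\end{lemma}
\begin{proof}
Put $b:=20D$. We claim that, for an absolute constant $C_1$,
\begin{equation}\label{ak}
a_k\le C_1^k\sum_{j=0}^{k-1}\frac{b^{2j}}{j!},\qquad1\le k\le m .
\end{equation}
Granting this, let $z:=C_1q^2\le\frac12$ and $4q^2e^8\le1$. Then
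\[
\sum_{k\le m}a_kq^{2k}\le\sum_{j\ge0}\frac{b^{2j}}{j!}\sum_{k>j}z^k\le2ze^{zb^2}.
\]
Lemma \ref{harn} with $r=D$ gives $\chi(\frac12)\le2e^{8m}$, so $\sum_{k>m}a_kq^{2k}\le(2q)^{2m+2}\chi(\frac12)\le8q^2$. The lemma thus follows from \eqref{ak}, which we prove in four steps.

\emph{Step 1: appending rows.} Let $h$ be the Hermite component of $F$ of degree $2k$. Like $F$, it is invariant under left and right multiplication by orthogonal matrices. By the first fundamental theorem for the orthogonal group \cite{We}, its homogeneous part of degree $2k$ is $P(X^TX)$, where $P$ is a homogeneous polynomial of degree $k$ on the symmetric $n\times n$ matrices. Since $m\ge n$, the polynomial $P$ is invariant under orthogonal conjugation. One recovers $h$ from $P(X^TX)$ by replacing each power $x^j$ of each entry with the monic Hermite polynomial $\mathrm{He}_j(x)$.

Let $M:=100m$. Apply the same replacement to $P(Y^TY)$, $Y\in\R^{M\times n}$, and call the result $\tilde h(Y)$. The replacement commutes with orthogonal maps. Hence $\tilde h(Y)=H(Y^TY)$ for a polynomial $H$ of degree at most $k$, whose part of degree $k$ is $P$. Let $G''$ be an independent standard Gaussian $(M-m)\times n$ matrix. The Hermite terms which involve the last $M-m$ rows have mean zero over those rows, so
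\begin{equation}\label{lift}
h(X)=\E_{G''}H(X^TX+G''^TG'').
\end{equation}
Each monomial of $P(Y^TY)$ involves at most $k$ rows. Its coefficient does not depend on the total number of rows, and is unchanged when the rows are relabelled. From now on let $Y$ be standard Gaussian, and put $\eta^2:=\E\tilde h(Y)^2$. Grouping the Hermite terms by the set of rows that they involve, we find numbers $e_j\ge0$ with $a_k=\sum_{j\le k}\binom mje_j$ and $\eta^2=\sum_{j\le k}\binom Mje_j$. Since $\binom Mj\le(100e)^j\binom mj$ for $j\le m$,
\begin{equation}\label{eta}
\eta^2\le(100e)^ka_k .
\end{equation}

\emph{Step 2: derivatives of $H$.} Let $R$ be any polynomial of degree at most $l\le m$ on the symmetric matrices. The gradient of $Y\mapsto R(Y^TY)$ is $2Y\nabla R(Y^TY)$. Omitting the argument $Y^TY$, we get $\E\|Y\nabla R\|_F^2\le\frac l2\E R^2$ from Lemma \ref{known}(iii). The event $\mathcal B:=\{\sigma_n(Y)<\sqrt m\}$ has probability at most $e^{-32m}$. Each entry $v$ of $\nabla R$ has degree at most $2m$ in $Y$, so
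\[
\E v^2\mathbf 1_{\mathcal B}\le(\E v^4)^{1/2}e^{-16m}\le9^me^{-16m}\E v^2\le\tfrac12\E v^2 .
\]
Hence $\E\|Y\nabla R\|_F^2\ge\frac m2\E\|\nabla R\|_F^2$, and therefore $\E\|\nabla R\|_F^2\le\frac lm\E R^2$. Applying this repeatedly to the partial derivatives of $H$ in an orthonormal basis, we obtain
\begin{equation}\label{markov}
\E\|\nabla^jH(Y^TY)\|_F^2\le\frac{k!}{(k-j)!}\,m^{-j}\eta^2,\qquad0\le j\le k .
\end{equation}

\emph{Step 3: Taylor expansion.} Use the coupling \eqref{couple} with $r=D$. The events $\{d(G)\le D\}$ and $\{\|G\|\le3\sqrt m\}$ intersect, so $s_1\le4\sqrt m$ and $\|X\|,\|X'\|\le5\sqrt m$. Put
\[
\Delta:=X^TX-X'^TX',\qquad W:=X'^TX'+G''^TG'' .
\]
Then $\|\Delta\|_F\le b\sqrt m$, and $W$ has density at most $2$ relative to the law of $Y^TY$. By \eqref{lift},
\begin{equation}\label{taylor}
a_k=\E h(X)=\E H(W+\Delta)=\sum_{j=0}^k\frac1{j!}\,\E\big\langle\nabla^jH(W),\Delta^{\otimes j}\big\rangle .
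\end{equation}
By \eqref{markov} and the Cauchy--Schwarz inequality, the terms with $j<k$ add up to at most
\begin{equation}\label{low}
\sqrt2\,\eta\sum_{j<k}\binom kj^{1/2}\frac{b^j}{\sqrt{j!}}\le2^{(k+1)/2}\eta\Big(\sum_{j<k}\frac{b^{2j}}{j!}\Big)^{1/2}.
\end{equation}

\emph{Step 4: the term $j=k$.} The tensor $\nabla^kH=\nabla^kP$ is constant and invariant under conjugation. In this term we may therefore replace $\Delta^{\otimes k}$ with $\E_O(O\Delta O^T)^{\otimes k}$, where $O$ is Haar distributed. The squared norm of this average is
\[
\E_O\langle\Delta,O\Delta O^T\rangle^k\le\|\Delta\|_F^{2k-2}\,\E_O|\langle\Delta,O\Delta O^T\rangle| .
\]
Let $\Delta_0$ be the traceless part of $\Delta$. Then $\langle\Delta,O\Delta O^T\rangle=(\tr\Delta)^2/n+\langle\Delta_0,O\Delta_0O^T\rangle$. By Schur orthogonality, the last term has mean square $\|\Delta_0\|_F^4/(\frac{n(n+1)}2-1)$. Thus
\[
\E_O|\langle\Delta,O\Delta O^T\rangle|\le\big((\tr\Delta)^2+2\|\Delta\|_F^2\big)/n .
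\]
We have $|\|X\|_F^2-N|\le3\sqrt N$ and $\E(\|X'\|_F^2-N)^2\le4N$, so $\E(\tr\Delta)^2\le26N$. Also $\|\Delta\|_F^2\le400N$. The right-hand side above therefore has mean at most $826m$. Together with \eqref{markov}, this bounds the term $j=k$ of \eqref{taylor} by $30\eta\,b^{k-1}/\sqrt{k!}$. Adding \eqref{low} and using \eqref{eta}, we arrive at \eqref{ak}.
\end{proof}

Under (A3), let $\nu$ be the uniform probability measure on the sphere $\|\bc\|^2=\tau^2-\alpha^2$. For $\bc$ on this sphere, $X_{\bc}:=A(\bc)/\tau$ is standard Gaussian. Define
\[
Z:=\int F(X_{\bc})\,d\nu(\bc),\qquad
Q:=\iint_{\|\bc-\bc'\|\le2\tau\rho}F(X_{\bc})F(X_{\bc'})\,d\nu(\bc)\,d\nu(\bc') .
\]
Thus $Z$ measures the approximate solutions, and $Q$ measures the pairs of them which are close.

\begin{lemma}\label{second}
There is a constant $K_0$, depending only on $L$, such that if {\rm(A3)} holds and $\Lambda\ge K_0$, then
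\[
\E Z=1,\qquad\operatorname{Var}Z\le C/n,\qquad\E Q\le C^n/p(\bs).
\]
\end{lemma}
\begin{proof}
The first equality is clear. Draw $\bc$ and $\bc'$ independently from $\nu$, and let $u$ be the cosine of their angle. The correlation of $X_{\bc}$ and $X_{\bc'}$ is
\[
q=\gamma+(1-\gamma)u=1-\frac{\|\bc-\bc'\|^2}{2\tau^2},\qquad\gamma:=\frac{\alpha^2}{\tau^2}\le n^{-1/2},
\]
and $\E Z^2=\E\chi(q)$. Since $1-u^2$ has the beta distribution with parameters $\frac{n-1}2$ and $\frac12$,
\begin{equation}\label{cap}
\Pp(1-u^2\le x)\le x^{(n-1)/2},\qquad x>0 .
\end{equation}
Put $t:=1-|q|$ and $\bar t:=\max\{t,\varepsilon^2/n\}$. As $t\ge(1-|u|)/2$, we have $\Pp(t\le x)\le(4x)^{(n-1)/2}$. Consequently,
\begin{equation}\label{neg}
\E\,\bar t^{\,-n/2}=\frac n2\int_{\varepsilon^2/n}^\infty x^{-n/2-1}\,\Pp(t\le x)\,dx\le\frac{n^{3/2}2^{n-1}}{\varepsilon}\le C^n .
\end{equation}
We use Lemma \ref{harn} with $r=\sqrt{nt}$ if $t\ge\varepsilon^2/n$, and \eqref{series} otherwise. With \eqref{Lam}, this gives
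\begin{equation}\label{chit}
\chi(q)\le\frac{e^{4n}}{T(\sqrt{n\bar t}\,)}\le2e^{4n}\big(1+\Lambda^{-n}\bar t^{\,-n/2}\big).
\end{equation}

Let $t_0:=e^{-12}$. We cover the values of $q$ by three ranges. First, by \eqref{neg} and \eqref{chit}, the range $t\le t_0$ contributes to $\E\chi(q)$ at most
\[
2e^{4n}(4t_0)^{(n-1)/2}+(C/\Lambda)^n\le2^{-n}+(C/\Lambda)^n .
\]
Second, if $t>t_0$ and $|q|>q_0$, then $|u|>q_0/2$. By \eqref{cap}, \eqref{Lam} and Lemma \ref{harn} with $r=D$, this range contributes at most
\[
2\exp\Big(\frac{4n}{t_0\Lambda^2}-\frac{(n-1)q_0^2}8\Big).
\]
Both contributions are exponentially small if $K_0$ is large. Third, by Lemma \ref{small} and \eqref{Lam}, the range $|q|\le q_0$ contributes at most $1+C\,\E[q^2\exp(Cnq^2/\Lambda^2)]$. Here $nq^2\le2+2nu^2$, and $\Pp(nu^2\ge x)\le e^{-x/4}$ by \eqref{cap}. For large $K_0$ this contribution is at most $1+C/n$. Hence $\operatorname{Var}Z\le C/n$.

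Finally, if $\|\bc-\bc'\|\le2\tau\rho$, then $\sqrt{n\bar t}\le\sqrt{2n}\,\rho\le r_*$. Lemma \ref{dens}(ii) and the first inequality of \eqref{chit} then give $\chi(q)\le2e^{4n}\bar t^{\,-n/2}/p(\bs)$. The bound for $\E Q$ follows from \eqref{neg}.
\end{proof}

The next three lemmas connect approximate solutions with exact ones. For $\bz\in\R^n$ write $B(\bz):=\sum_jz_jA_j$, and put $\tau_{\bc}:=(\alpha^2+\|\bc\|^2)^{1/2}$.

\begin{lemma}\label{jaclaw}
Fix $\bc\ne0$ and an orthonormal basis $\bz_1=\bc/\|\bc\|,\bz_2,\dots,\bz_n$ of $\R^n$.
\begin{itemize}
\item[\rm(i)] We have $\ff'(\bc)[\bz_1,\dots,\bz_n]=[\bw,J_1]$, where $\|\bw\|\le\|B(\bz_1)\|_F$ and $J_1$ is a standard Gaussian $n\times(n-1)$ matrix independent of $(A(\bc),\bw)$.
\item[\rm(ii)] Suppose that $\|\bc\|\ge\alpha$. On the event $\|A(\bc)\|_F\ge\tau_{\bc}\sqrt N/2$, the inequalities
\[
\|\ff'(\bc)^{-1}\|\le n^2\qquad\text{and}\qquad|\det\ff'(\bc)|\ge C^{-n}\sqrt{n!}
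\]
hold with conditional probability at least $1-C/n$, given $A(\bc)$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{jac}, $[\ff'(\bc)\bz]_i=\langle\bm u_i\bm v_i^T,B(\bz)\rangle$. The matrices $\bm u_i\bm v_i^T$ are orthonormal and are determined by $A(\bc)$. The matrices $B(\bz_2),\dots,B(\bz_n)$ are independent standard Gaussian matrices, independent of $(G_0,B(\bz_1))$. This proves (i).

For (ii), write $B(\bz_1)=\|\bc\|\tau_{\bc}^{-2}A(\bc)+\alpha\tau_{\bc}^{-1}G'$ with $G'$ independent of $A(\bc)$. Given $A(\bc)$, the vector $\bw$ is thus Gaussian with covariance at most $I$, and its mean has norm at least $\sqrt N/(2\sqrt2)\ge n/3$. Hence $\|\bw\|\ge1$ except with probability $e^{-n}$. An orthogonal matrix depending only on $\bw$ transforms $[\bw,J_1]$ into
\[
\begin{pmatrix}\|\bw\|&\bm g^T\\0&J_2\end{pmatrix},
\]
with $\bm g$ and $J_2$ standard Gaussian. If $\|\bw\|\ge1$, then $\|\ff'(\bc)^{-1}\|\le1+(1+\|\bm g\|)\|J_2^{-1}\|$ and $|\det\ff'(\bc)|\ge|\det J_2|$. By Lemma \ref{known}, we have $\|\bm g\|\le2\sqrt n$ and $\|J_2^{-1}\|\le n^{3/2}/4$ except with probability $C/n$. Finally, $|\det J_2|$ is distributed as a product of independent chi variables with $1,\dots,n-1$ degrees of freedom. So $\E|\det J_2|^{-1/2}\le C^n(n!)^{-1/4}$, and Markov's inequality gives the bound for the determinant.
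\end{proof}

Let $\mathcal S_0$ be the set of $\bc^*\in\mathcal S$ at which $\ff'(\bc^*)$ is nonsingular and $\|\ff'(\bc^*)^{-1}\|\le2n^2$.

\begin{lemma}\label{newton}
Suppose that $\mathcal E$ occurs, $d(A(\bc)/\tau)\le\varepsilon$ and $\|\ff'(\bc)^{-1}\|\le n^2$. Then some $\bc^*\in\mathcal S_0$ satisfies $\|\bc^*-\bc\|\le\tau\rho$.
\end{lemma}
\begin{proof}
Put $\varphi(\bz):=\ff(\bc+\tau\bz)/\tau=\sg\big(A(\bc)/\tau+B(\bz)\big)-\bs$. For $\|\bz\|\le\rho$ we have $\|\varphi(\bz)\|\le\varepsilon+2\sqrt N\rho\le L^{-n}/4$. By (A2), each singular value of $X=A(\bc)/\tau+B(\bz)$ is then a simple eigenvalue of $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, at distance at least $L^{-n}/2$ from the other eigenvalues. By the second order perturbation formula, its second derivative in a direction $E$ is at most $4L^n\|E\|^2$ in absolute value. Hence $\varphi'$ has Lipschitz constant at most $16\sqrt nNL^n\le L^{3n}$ on the ball $\|\bz\|\le\rho$. On this ball,
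\[
\|I-\varphi'(0)^{-1}\varphi'(\bz)\|\le n^2L^{3n}\rho\le\tfrac12 .
\]
Also $\|\varphi'(0)^{-1}\varphi(0)\|\le\rho/2$. The map $\bz\mapsto\bz-\varphi'(0)^{-1}\varphi(\bz)$ is therefore a contraction of the ball into itself. Its fixed point $\bz^*$ gives a solution $\bc^*=\bc+\tau\bz^*$, and the last display shows that $\|\ff'(\bc^*)^{-1}\|\le2n^2$.
\end{proof}

\begin{lemma}\label{upper}
Almost surely, $\ff'$ is nonsingular at every solution. Moreover, $\E\big[|\mathcal S|\mathbf 1_{\mathcal E}\big]\le C^np(\bs)$.
\end{lemma}
\begin{proof}
Almost surely $0\notin\mathcal S$. The map $(A_1,\dots,A_n,\bc)\mapsto\ff(\bc)$ is a submersion on the open set where $\bc\ne0$ and $\sg(A(\bc))\in\mathcal W$. The first assertion thus follows from the parametric Sard theorem.

On $\mathcal E$, every solution has norm at most $2\tau$. A change of variables near each solution gives
\[
|\mathcal S|\le\liminf_{r\to0}\frac1{\omega_n(\tau r)^n}\int_{\|\bc\|<3\tau}\mathbf 1\{d(A(\bc)/\tau)\le r\}\,|\det\ff'(\bc)|\,d\bc .
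\]
On $\mathcal E$, the vector $\bw$ of Lemma \ref{jaclaw} has norm at most $2\sqrt N$. By Hadamard's inequality and Lemmas \ref{jaclaw}(i) and \ref{dens}(iii), the integrand times $\mathbf 1_{\mathcal E}$ has mean at most $2\sqrt N\,n^{(n-1)/2}e^{2r^2}T(r)$. Fatou's lemma and Lemma \ref{dens}(ii) now give the bound $4\cdot3^n\sqrt N\,n^{n/2}\omega_np(\bs)\le C^np(\bs)$.
\end{proof}

The last lemma prepares the proof of nonexistence. It finds an accuracy $r$ at which approximate solutions are rare, but survive a random perturbation of relative size comparable to $r/\sqrt n$.

\begin{lemma}\label{scale}
There is $r\in[r_*,\sqrt n]$ with the following properties.
\begin{itemize}
\item[\rm(i)] $T(r)\le2(2\Lambda r/\sqrt n)^n$.
\item[\rm(ii)] Let $h:=\min\{d,r\}$ and $0<\theta\le r/(256\sqrt n)$. If $d(X)\le r/16$, then
\[
\E\,h(X\cos\theta+G\sin\theta)\le r/4 .
\]
\end{itemize}
\end{lemma}
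\begin{proof}
Put $\psi(r):=2T(r)(\sqrt n/r)^n$ and $r_1:=\min\{D,\sqrt n\}$. Suppose that $\sqrt n<x\sqrt n\le D$. We have $\Phi(-a-t)\le e^{-t^2/2}\Phi(-a)$ for $a,t\ge0$, so Lemma \ref{known}(i) gives $T(\sqrt n)\le e^{-n(x-1)^2/2}T(x\sqrt n)$. As $xe^{-(x-1)^2/2}\le2$, it follows that $\psi(\sqrt n)\le2^n\psi(x\sqrt n)$. Hence the infimum of $\psi$ on $(0,r_1]$ is at most $(2\Lambda)^n$.

Let $r$ minimize $\psi$ on $[r_*,r_1]$. By Lemma \ref{dens}(ii), $\psi(r)\le4\psi(r')$ for every $r'\in(0,r_1]$. This gives (i), and also
\begin{equation}\label{doubling}
T(r)\le4\cdot16^n\,T(r/16).
\end{equation}

To prove (ii), put $G_\phi:=G\cos\phi+G'\sin\phi$. For each $\phi$, the matrices $G_\phi$ and $dG_\phi/d\phi$ are independent and standard Gaussian. Moreover, $\|\nabla h\|_F\le\mathbf 1\{d\le r\}$ almost everywhere. Integrating along the path and using Jensen's inequality, we get
\[
\E\big(h(G_\theta)-h(G)\big)^{2n}\le\theta^{2n}\,\E\langle\nabla h(G),G'\rangle^{2n}\le(n\theta^2)^n\,T(r),
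\]
because $(2n-1)!!\le n^n$. By \eqref{doubling}, the same moment conditioned on $d(G)\le r/16$ is at most $4(16n\theta^2)^n$. So there is $X_0$ with $d(X_0)\le r/16$ and
\[
\E\,h(X_0\cos\theta+G\sin\theta)\le h(X_0)+8\sqrt n\,\theta\le3r/32 .
\]
The function $X\mapsto\E\,h(X\cos\theta+G\sin\theta)$ is $1$-Lipschitz and depends only on $\sg(X)$. If $d(X)\le r/16$, then $\|\sg(X)-\sg(X_0)\|\le r/8$, and (ii) follows.
\end{proof}

We can now state and prove the solvability criterion.

\begin{theorem}\label{main}
For each $L\ge2$ there are constants $K$ and $n_0$ such that the following assertions hold whenever $n\ge n_0$ and {\rm(A1)} and {\rm(A2)} are satisfied.
\begin{itemize}
\item[\rm(i)] If {\rm(A3)} holds and $\Lambda\ge K$, then with probability at least $1-K/n$ the ISVP \eqref{isvp} is solvable, $\ff'$ is nonsingular at every solution, and
\[
K^{-n}p(\bs)\le|\mathcal S_0|\le|\mathcal S|\le K^np(\bs).
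\]
\item[\rm(ii)] For every $\alpha\ge0$, the ISVP \eqref{isvp} is solvable with probability at most $(K\Lambda)^n+2^{-n}$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Call a point $\bc$ in the support of $\nu$ \emph{good} if $d(X_{\bc})\le\varepsilon$ and $\|\ff'(\bc)^{-1}\|\le n^2$. Let $Z_0$ be the part of the integral $Z$ taken over the good points. By Lemma \ref{jaclaw}(ii), $\E(Z-Z_0)\le C/n$. We apply the inequalities of Chebyshev and Markov to this bound and to Lemmas \ref{second} and \ref{upper}. With probability at least $1-C/n$, the event $\mathcal E$ occurs, all solutions are nonsingular, and
\[
Z_0\ge\tfrac12,\qquad Q\le C^n/p(\bs),\qquad|\mathcal S|\le C^np(\bs).
\]
By Lemma \ref{newton}, every good point then lies within $\tau\rho$ of $\mathcal S_0$. In particular, $\mathcal S_0$ is not empty. Assign each good point to a nearest element of $\mathcal S_0$. This splits $Z_0$ into $|\mathcal S_0|$ parts. Two points assigned to the same solution are at most $2\tau\rho$ apart, so the squares of these parts add up to at most $Q$. The Cauchy--Schwarz inequality gives $\frac14\le Z_0^2\le|\mathcal S_0|\,Q$, which proves (i).

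(ii) Take $r$ and $h$ from Lemma \ref{scale}, and put $\delta:=r/(32\sqrt N)$. Then $\delta\ge C^{-n}$. The shell $\{\bx\in\R^{n+1}:\frac12\le\|\bx\|\le2\}$ contains a $\delta$-net $\mathcal N$ with $|\mathcal N|\le(5/\delta)^{n+1}\le e^{C_2n^2}$, where $C_2$ depends only on $L$. Choose $K_1\ge256$ with $K_1^2/288\ge C_2+1$, and put $\theta:=r/(K_1\sqrt n)$. For $\bx\in\mathcal N$ define
\[
\Psi_{\bx}:=\int h(\mathcal A\bx\cos\theta+\mathcal A\bz\sin\theta)\,d\bz ,
\]
where $d\bz$ is the uniform probability measure on the unit sphere of $\bx^\perp$.

The restriction of $\mathcal A$ to $\bx^\perp$ is a standard Gaussian $N\times n$ matrix, independent of $\mathcal A\bx$. Every linear map $E$ on $\bx^\perp$ satisfies $\int\|E\bz\|_F\,d\bz\le\|E\|_F/\sqrt n$. So $\Psi_{\bx}$ is a $(\theta/\sqrt n)$-Lipschitz function of this restriction. By Lemmas \ref{scale}(ii) and \ref{known}(i),
\[
\Pp\big(d(\mathcal A\bx)\le r/16\ \text{ and }\ \Psi_{\bx}>r/3\big)\le\exp\Big(-\frac{n(r/12)^2}{2\theta^2}\Big)=e^{-K_1^2n^2/288}.
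\]
Let $\mathcal E'$ be the event that $\mathcal E$ occurs and that none of these $|\mathcal N|$ events does. Then $\Pp(\mathcal E')\ge1-e^{-n}-e^{-n^2}\ge1-2^{-n}$.

Suppose that $\mathcal E'$ occurs and that $\bc^*$ is a solution. By \eqref{event}, the point $(\alpha,\bc^*)/\tau$ lies in the shell, and a nearest point $\bx\in\mathcal N$ satisfies $d(\mathcal A\bx)\le r/16$. Hence $\Psi_{\bx}\le r/3$. By Markov's inequality, the vectors $\bz$ with $d(\mathcal A\bx\cos\theta+\mathcal A\bz\sin\theta)\le r/2$ have measure at least $\frac13$. For such $\bz$ and for $t_1,t_2\in[0,\delta]$, the point
\[
(\|\bx\|\cos\theta+t_1)\frac{\bx}{\|\bx\|}+(\sin\theta+t_2)\bz
\]
belongs, by \eqref{event}, to the set
\[
\mathcal Y:=\{\bm y\in\R^{n+1}:\|\bm y\|\le3,\ d(\mathcal A\bm y)\le r\}.
\]
Integration in cylindrical coordinates gives
\[
\operatorname{vol}\mathcal Y\ge\tfrac13\delta^2n\omega_n(\sin\theta)^{n-1}\ge C^{-n}\omega_n\theta^n .
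\]
On the other hand, Lemma \ref{dens}(iii) gives $\E\operatorname{vol}\mathcal Y\le3^{n+1}\omega_{n+1}e^{2n}T(r)$. By Markov's inequality and Lemma \ref{scale}(i),
\[
\Pp(\mathcal E'\text{ occurs and }\mathcal S\ne\emptyset)\le C^nT(r)/\theta^n\le(C\Lambda)^n .
\]
This proves (ii).
\end{proof}

The number of parameters in (i) cannot be lowered. With $n-1$ parameters, the Sard argument of Lemma \ref{upper} makes $0$ a regular value of a map into a space of higher dimension, so almost surely there is no solution. Note also that every solution in (i) satisfies the nonsingularity hypothesis of the local convergence theorems in \cite{VBJ,FSLL}.

\section{Random test problems}\label{s4}
\noindent We now apply the criterion to Gaussian versions of the test problem in \cite[Section 4]{FSLL}, where the entries are uniformly distributed instead. We first bound the index. Put $\bm\mu:=\E\sg(G)$.

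\begin{lemma}\label{bounds}
Under {\rm(A1)} and {\rm(A2)},
\begin{equation}\label{Lb}
\frac{p(\bs)^{1/n}}{CD}\le\Lambda\le\min\Big\{Cp(\bs)^{1/n},\frac{\sqrt n}D\Big\}.
\end{equation}
Moreover, $\E\|\sg(G)-\bm\mu\|^2\le6\sqrt n$, and hence $\big|D-\|\bs-\bm\mu\|\big|\le4n^{1/4}$.
\end{lemma}
\begin{proof}
The upper bounds in \eqref{Lb} follow from Lemma \ref{dens}(ii) and \eqref{Lam}. For $0<x\le1$, log-concavity gives
\[
p(\bs+x(\sg-\bs))\ge p(\bs)^{1-x}p(\sg)^x\ge p(\sg)\,p(\bs)/\sup p .
\]
Integrating over $\|\sg-\bs\|\le D$, we get $2T(xD)\ge x^np(\bs)/\sup p$. The lower bound now follows from Lemma \ref{dens}(i).

By the Brascamp--Lieb inequality \cite{BL}, the covariance matrix of $\sg(G)$ is at most $\E\,\mathcal H^{-1}$, where $\mathcal H$ is the Hessian of $-\log p$ at $\sg(G)$. Divide the singular values into at most $\sigma_1-\sigma_n+1$ groups, each contained in an interval of length $1$. By \eqref{p},
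\[
\mathcal H\succeq I+\sum(\bm e_i-\bm e_j)(\bm e_i-\bm e_j)^T,
\]
where the sum is over the pairs $i<j$ in a common group. The right-hand side is block diagonal, and the inverse of a block of size $k$ has trace $1+\frac{k-1}{k+1}\le2$. Hence $\E\tr\mathcal H^{-1}\le2(2\sqrt n+1)\le6\sqrt n$, by Lemma \ref{known}(ii). By Markov's inequality, $\|\sg(G)-\bm\mu\|\le4n^{1/4}$ with probability greater than $\frac12$. This gives the bound for $D$.
\end{proof}

In particular, $\Lambda\ge K$ whenever $p(\bs)^{1/n}\ge C(\|\bs-\bm\mu\|+n^{1/4})$ with a sufficiently large $C$. A typical Gaussian spectrum satisfies this condition.

\begin{theorem}\label{typical}
For each $L\ge2$ there are constants $K'$ and $n_0$ with the following property. Let $n\ge n_0$ and assume {\rm(A1)}. Let $\sg^*=\xi\sg(G^*)$, where $G^*$ is a standard Gaussian $m\times n$ matrix independent of the basis matrices, and $\xi>0$ satisfies $\xi\ge2\alpha n^{1/4}$. Then with probability at least $1-K'/n$ the ISVP \eqref{isvp} is solvable, $\ff'$ is nonsingular at every solution, and
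\[
(K')^{-n}\sqrt{n!}\le|\mathcal S_0|\le|\mathcal S|\le(K')^n\sqrt{n!}\,.
\]
\end{theorem}
\begin{proof}
Write $\sg:=\sg(G^*)$ and $\sigma_{n+1}:=0$. Except with probability $2e^{-n/2}$, the vector $\sg$ lies in
\[
\Omega:=\{\bm y\in\mathcal W:|y_i-\sqrt m|\le2\sqrt n\text{ for all }i\}.
\]
The volume of $\Omega$ is at most $(4\sqrt n)^n/n!\le7^n/\sqrt{n!}$. So the part of $\Omega$ where $p\le14^{-n}\sqrt{n!}$ has probability at most $2^{-n}$. The part where $\min_i(\sigma_i-\sigma_{i+1})\le x$ has volume at most $nx(4\sqrt n)^{n-1}/(n-1)!$. By Lemma \ref{dens}(i), its probability is at most $C^nx$ with an absolute constant $C$. After increasing $L$ if necessary, this is at most $2^{-n}$ for $x=2L^{-n}$. Using also Lemma \ref{known} and the variance bound of Lemma \ref{bounds}, we see that with probability at least $1-1/n$,
\begin{equation}\label{typ}
\begin{gathered}
\sg\in\Omega,\qquad p(\sg)\ge14^{-n}\sqrt{n!},\qquad\min_i(\sigma_i-\sigma_{i+1})\ge2L^{-n},\\
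\big|\|\sg\|-\sqrt N\big|\le2n^{1/4},\qquad\|\sg-\bm\mu\|\le4n^{1/4}.
\end{gathered}
\end{equation}
Fix such a $\sg$. Then $\bs=\sqrt N\sg/\|\sg\|$ and $\tau\ge\xi/2$, so (A2) and (A3) hold. Along a ray, $p$ is proportional to $x^{N-n}e^{-x^2/2}$, where $x$ is the norm. Since $x^Ne^{-x^2/2}$ is largest at $x=\sqrt N$,
\begin{equation}\label{ray}
p(\bs)\ge(\|\sg\|/\sqrt N)^np(\sg)\ge2^{-n}p(\sg).
\end{equation}
Lemma \ref{bounds} now gives $D\le10n^{1/4}$ and $\Lambda\ge n^{1/4}/C$. The result follows from Theorem \ref{main}(i) and Lemma \ref{dens}(i).
\end{proof}

The density $p(\bs)$ governs the number of solutions in Theorem \ref{main}(i), but a large density does not imply solvability.

\begin{example}
Let $m=n$, let $\sg$ satisfy \eqref{typ}, and let $\sg^*$ be any positive multiple of $\sg':=\sg+x\sqrt n\,\bm e_1$. Here $x:=4K$, with $K$ from Theorem \ref{main}. No linear form in \eqref{p} decreases when $\sg$ is replaced with $\sg'$, and $\sigma_1\le3\sqrt n$. Thus $p(\sg')\ge e^{-(3x+x^2/2)n}p(\sg)$. As in \eqref{ray}, we still have $p(\bs)\ge C^{-n}\sqrt{n!}$. However, $\|\bs-\sg'\|=O(n^{1/4})$, so Lemma \ref{bounds} gives $D\ge x\sqrt n/2$ and $\Lambda\le1/(2K)$ for large $n$. Under (A1), the problem is therefore solvable with probability at most $2^{1-n}$.
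\end{example}

Finally, we consider the case in which the target is computed from a random vector $\bc^*$, as in \cite{FSLL}. A solution then exists by construction, but the data are far from determining it.

\begin{theorem}
For each $L\ge2$ there are constants $K'$ and $n_0$ with the following property. Let $n\ge n_0$ and assume {\rm(A1)} with $\alpha\le1$. Let $\bc^*$ be uniformly distributed on $[0,1]^n$ and independent of the basis matrices, and let $\sg^*=\sg(A(\bc^*))$. Then with probability at least $1-K'/n$ the ISVP \eqref{isvp} has at least $(K')^{-n}\sqrt{n!}$ solutions in $[0,1]^n$.
\end{theorem}
\begin{proof}
The matrix $\ff'(\bc)$ does not depend on the target. Call $\bc\in[0,1]^n$ \emph{regular} if $\sg(A(\bc))\in\tau_{\bc}\Omega$ and the determinant bound of Lemma \ref{jaclaw}(ii) holds. By that lemma and Lemma \ref{known}, each $\bc$ with $\|\bc\|\ge1$ is regular with probability at least $1-C/n$. As $\Pp(\|\bc^*\|<1)\le\omega_n$, the same is true of $\bc^*$.

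Since $\tau_{\bc}\le\sqrt{2n}$, the singular values at a regular point lie in the set
\[
\{\sg\in\mathcal W:\sigma_1\le5\sqrt N,\ \sigma_1-\sigma_n\le6n\}.
\]
Its volume is at most $5\sqrt N(6n)^{n-1}/(n-1)!\le C^n$. Fix the basis matrices. Let $\mathcal R$ be the set of regular points whose singular values are attained at most $k$ times in the cube. The area formula gives
\[
C^{-n}\sqrt{n!}\,\operatorname{vol}\mathcal R\le\int_{\mathcal R}|\det\ff'(\bc)|\,d\bc\le kC^n .
\]
For $k=(K')^{-n}\sqrt{n!}$ with $K'$ large, we obtain $\Pp(\bc^*\in\mathcal R)\le2^{-n}$, and the theorem follows.
\end{proof}

\end{document}
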